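# A sharp threshold for the acceleration of batch gradient training by smoothing L₁ regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonsmooth penalty is usually regarded as an obstacle to accelerating nonconvex training. This paper shows that a fixed L₁ penalty has the opposite effect. Let the loss be nonnegative, with an $L$-Lipschitz gradient and a Lipschitz Hessian. Add a smoothing L₁ penalty with coefficient $\lambda$ and smoothing parameter $\gamma$. The number of gradient evaluations that deterministic methods need to find an $\varepsilon$-stationary point, uniformly in the number of weights, changes abruptly at $\gamma^*=3\lambda/(2L)$. The optimal exponent of $1/\varepsilon$ is $3/2$ for $0\le\gamma<\gamma^*$, which includes the exact L₁ penalty, and $7/4$ for $\gamma>\gamma^*$. Weight decay in the nonconvex range also has exponent $7/4$.

For a broad class of penalties, the deciding quantity is the curvature at zero. When it exceeds $L$, gradients alone attain the exponent $(p+1)/p$ of $p$th-order methods on sufficiently smooth losses. In particular, L₁-regularized tanh networks can be trained to stationarity in $O(\varepsilon^{-1-\delta})$ passes over the data for every $\delta>0$, with a constant independent of the width.

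## Keywords

Smoothing L₁ regularization, Adaptive momentum, Batch gradient training, Oracle complexity, Feedforward neural network.

## 1. Introduction

Feedforward neural networks are commonly trained by minimizing an error function of the form in Equation 1:

$$E(x)=f(x)+\mathcal P(x),\qquad \mathcal P(x)=\sum_{i=1}^dP(x_i).\tag{1}$$

Here $x\in\mathbb R^d$ collects the weights, $f\ge0$ is a nonconvex loss, and $P$ is a penalty. In batch training, every gradient of $f$ costs a pass over the data. The number of gradients is therefore the natural measure of speed.

Common penalties are weight decay $\lambda t^2$, the L₁ penalty $\lambda|t|$, and the $L_{1/2}$ penalty $\lambda|t|^{1/2}$. Mohamed and Albadrani [1] combined adaptive momentum with a smoothed L₁ penalty. Up to an additive constant, their penalty is given by Equation 2:

$$P_\gamma(t)=\begin{cases}\lambda\left(|t|-\frac{3\gamma}{8}\right),&|t|\ge\gamma,\\[3pt] \lambda\left(\frac{3t^2}{4\gamma}-\frac{t^4}{8\gamma^3}\right),&|t|<\gamma.\end{cases}\tag{2}$$

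The value $\gamma=0$ gives the exact L₁ penalty. Their aim was to accelerate L₁-regularized training, and in their experiments smoothing L₁ ran faster than weight decay. Their theorem, however, concerns convergence without a rate. Two questions remain. How much can L₁-regularized training be accelerated? Can the choice of penalty itself make training faster?

Existing complexity theory suggests discouraging answers. Without a penalty, momentum improves the dimension-free cost from $\varepsilon^{-2}$ to $\varepsilon^{-7/4}$, and this is optimal [6, 8, 9]. With a general nonsmooth convex term, no deterministic first-order method improves on $\varepsilon^{-2}$ [10].

The picture changes when the penalty is fixed and the loss is nonnegative. Let $\kappa=P''(0)$, with $\kappa=\infty$ for a kink, and let $L$ bound the Hessian of the loss.

- If $\kappa>L$, about $\varepsilon^{-3/2}$ gradients suffice in every dimension. This is faster than is possible without a penalty.
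- If $\kappa<L$, about $\varepsilon^{-7/4}$ gradients are necessary.

Section 2 reviews related work. Section 3 gives the model, theorems and algorithm. Section 4 derives the threshold and the result for networks. Section 5 discusses their scope, and Section 6 concludes.

## 2. Literature review

Wu et al. [2] studied batch training with a smoothing $L_{1/2}$ penalty, and Fan et al. [3] added adaptive momentum. Mohamed [4] treated the smoothing L₁ penalty. Like [1], these works address monotonicity and convergence of the iterates.

For smooth objectives, Carmon et al. [5] obtained $O(\varepsilon^{-7/4}\log(1/\varepsilon))$ gradient evaluations under a Lipschitz Hessian, and $O(\varepsilon^{-5/3}\log(1/\varepsilon))$ under a Lipschitz third derivative. Li and Lin [6] removed the first logarithm using restarted momentum. Building on Carmon et al. [7], Zhou [8] proved matching deterministic lower bounds. Zhang et al. [9] extended the exponent $7/4$ to randomized methods. In the chain constructions of [7, 8], the solution moves to infinity as $\varepsilon\to0$. They therefore do not cover a fixed penalty that confines the weights.

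Hamaguchi et al. [10] proved an $\Omega(\varepsilon^{-2})$ bound for composite problems, with a nonsmooth term that varies with $\varepsilon$. Zhu [11] studied Newton-CG steps for L₁ problems, using a relaxed stationarity condition for nearly zero weights.

Nesterov and Polyak [12] and Birgin et al. [13] reached the exponent $(p+1)/p$ using derivatives up to order $p$. Doikov et al. [14] introduced lazy Hessian updates. With gradients only, Doikov and Grapiglia [15] obtained $O(d^{1/2}\varepsilon^{-3/2}+d)$ for composite problems. Adil et al. [16] obtained $\tilde O(d^{1/3}\varepsilon^{-3/2}+d)$ for smooth ones. Both bounds grow with the number of weights.

Several ingredients below come from earlier work.

- Counting nonzero coordinates through the optimality conditions is standard for the lasso [17].
- Eliminating strongly convex variables is a Lyapunov–Schmidt reduction.
- Finite-difference models and their reuse follow [14, 15]. Momentum with a Hessian-dependent matrix coefficient goes back to Leen and Orr [18].
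- The lower bounds use resisting oracles and flat regions as in [7]. The slow lock adapts Zhou's [8] device of separating the entry and exit of a quadratic chain.
- Recursive paths go back to Whitney [19]. Sun and Bao [20] used them for second-order oracles on a cube of fixed dimension, obtaining exponents that approach $3/2$ as the dimension grows.

The new contributions are the dimension-free acceleration caused by the penalty, the $7/4$ lower bound under a fixed penalty, and the exact threshold between them.

## 3. Methodology

### 3.1. Network structure and training problem

The motivating model is the three-layer network of [1]. With tanh activation, input weight matrix $A$, output weights $w_0$, and samples $(\xi^l,O^l)$, its mean squared error is

$$f(w_0,A)=\frac1{2n}\sum_{l=1}^n\Big(O^l-\tanh\big(w_0\cdot\tanh(A\xi^l)\big)\Big)^2.\tag{3}$$

The theorems concern general losses, accessed through queries that return $f(x)$ and $\nabla f(x)$. All norms are Euclidean norms or the induced multilinear operator norms. A point $x$ is **$\varepsilon$-stationary** if

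$$\operatorname{dist}\big(0,\nabla f(x)+\partial\mathcal P(x)\big)\le\varepsilon.\tag{4}$$

The set $\partial\mathcal P$ is taken coordinatewise. Here $\partial P(t)=\{P'(t)\}$, except at a kink, where $\partial P(0)=\{v\in\mathbb R:|v|\le P'(0+)\}$. The left side of Equation 4 is called the residual.

### 3.2. Training with predicted gradients

Given an estimate $V$ of the gradient at $x$, a proximal step is

$$x^+=\operatorname{Step}_\ell(x,V)\in\operatorname*{argmin}_z\big\{\langle V,z-x\rangle+\ell\|z-x\|^2+\mathcal P(z)\big\}.\tag{5}$$

This splits into scalar problems and does not use the data. The step is **short** if $\ell\|x^+-x\|\le\varepsilon/6$, and **long** otherwise.

The methods below predict most gradients instead of evaluating them. The simplest prediction is

$$V^k=V^{k-1}+B(x^k-x^{k-1}),\tag{6}$$

where $B$ approximates the Hessian. For the L₁ penalty, as long as the support $S$ and the signs stay fixed, Equations 5 and 6 give

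$$x_S^{k+1}-x_S^k=\big(I-B_{SS}/(2\ell)\big)\,(x_S^k-x_S^{k-1}).$$

This is momentum with an adaptive matrix coefficient.

### 3.3. Assumptions and theorems

Fix an integer $p\ge2$ and constants $L,M>0$.

**Assumption 1.** The loss $f:\mathbb R^d\to[0,\infty)$ is of class $C^{p+1}$, with $\|D^2f\|\le L$ and $\|D^jf\|\le M$ for $3\le j\le p+1$. The initial point satisfies $E(x^0)\le\Delta$, where $\Delta\ge1$.

**Assumption 2.** The penalty is even and continuous, with $P(0)=0$. On $(0,\infty)$ it is of class $C^1$ with $P'\ge0$. It is of one of two types:

- *Smooth:* $P$ is $C^\infty$ near zero, and $\kappa:=P''(0)>0$.
- *Kinked:* the limit $P'(0+)$ exists in $(0,\infty]$, and $\kappa:=\infty$.

Assumption 2 covers weight decay, weight elimination, the elastic net, SCAD, MCP, $\lambda|t|^\tau$ for $0<\tau\le1$, and the smoothing L₁ and $L_{1/2}$ penalties.

Let $N(\varepsilon,\Delta)$ be the least number of queries with which a deterministic algorithm finds an $\varepsilon$-stationary point for every $d$, $f$ and $x^0$ satisfying Assumption 1. The algorithm knows $P,L,M,p$ and $\Delta$. Constants $C,c>0$ depend only on $P,L,M,p$ and may change from line to line. All theorems are proved in *Appendix II*.

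**Theorem 1 (acceleration).** *Let Assumptions 1 and 2 hold with $\kappa>L$, and let $0<\varepsilon\le1$. Algorithm 1 returns an $\varepsilon$-stationary point $x$ with $E(x)\le E(x^0)$ after at most*

$$C\Delta^p\,\varepsilon^{-(p+1)/p}\log(2\Delta/\varepsilon)$$

*gradient evaluations and $C\Delta\varepsilon^{-2}$ proximal steps. For kinked penalties the logarithm can be omitted.*

**Theorem 2 (explicit bound for L₁).** *Let Assumption 1 hold with $p=2$ and $P(t)=\lambda|t|$. Put $s=1+L\Delta/\lambda^2$. If $0<\varepsilon\le\min\{\lambda,M\lambda^2/L^2\}$, a method based on Equation 6 returns an $\varepsilon$-stationary point with $E(x)\le E(x^0)$ after at most*

$$C_0\big(s+\Delta\sqrt{Ms}\;\varepsilon^{-3/2}\big)$$

*gradient evaluations, where $C_0$ is an absolute constant.*

**Theorem 3 (lower bound for small curvature).** *Let Assumption 2 hold with $\kappa<L$. There is $M_0=M_0(P,L,p)$ such that, for $M\ge M_0$ and all sufficiently small $\varepsilon$,*

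$$N(\varepsilon,1)\ge\varepsilon^{-(3p+1)/(2p)}\log^{-C}(1/\varepsilon).$$

**Theorem 4 (optimality of the accelerated exponent).** *Let $P=P_\gamma$ with $\gamma\ge0$. There is $M_0=M_0(L,p)$ such that, for $M\ge M_0$ and all sufficiently small $\varepsilon$,*

$$N\big(\varepsilon,C\log^2(1/\varepsilon)\big)\ge\varepsilon^{-(p+1)/p}\log^{-C}(1/\varepsilon).$$

*This holds even if each query returns all derivatives of $f$.*

### 3.4. Why does the curvature at zero decide?

Since $0\le f(x-\nabla f(x)/L)\le f(x)-\|\nabla f(x)\|^2/(2L)$, every point with $E(x)\le\Delta$ satisfies

$$\|\nabla f(x)\|^2\le2L\Delta.\tag{7}$$

Thus only boundedly many weights feel a substantial force from the loss, however large the network is. After a proximal step, all but boundedly many weights are held near zero by the penalty.

If $\kappa>L$, these weights form a strongly convex subproblem and can be eliminated. What remains has bounded dimension, so its higher derivatives can be recovered from boundedly many gradient differences.

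If $\kappa<L$, the loss can cancel the penalty near zero in all directions at once. It then remains to fit a hard problem inside a small ball, which is done by a recursive construction.

### 3.5. Algorithm description

Fix an odd $C^\infty$ function $\sigma$ with $\sigma(t)=t$ on $[-1,1]$, $0\le\sigma'\le1$, and $\sigma'(t)=0$ for $|t|\ge2$. Then $|\sigma|\le2$.

Suppose $\kappa>L$. Choose $a,\nu>0$, $\theta\in(0,1)$ and a function $U$ as follows.

- In the smooth case, choose $a,\theta$ so that $P$ is smooth with $P''\ge L/\theta$ on a neighborhood of $[-a,a]$. Put $\nu=P'(a)/4$ and $U(v)=(P'|_{[-a,a]})^{-1}\big(2\nu\,\sigma(v/(2\nu))\big)$.
- In the kinked case, choose $a,\nu$ so that $P'\ge4\nu$ on $(0,a]$. Put $U=0$ and $\theta=1/2$.

In both cases $U$ has bounded derivatives of every order, $|U|\le a$, and $|U'|\le\theta/L$. Moreover,

$$v\in\partial P(t)\iff t=U(v)\qquad\text{whenever }|v|\le2\nu,\ |t|\le a.\tag{8}$$

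Given a set $S$ of coordinates with complement $Q$, write $x=(y,z)\in\mathbb R^S\times\mathbb R^Q$. Define $z(y)$ and $g(y)$ by

$$z(y)=U\big(-\nabla_Qf(y,z(y))\big),\qquad g(y)=\nabla_Sf(y,z(y)),\tag{9}$$

where $U$ acts coordinatewise. The first equation has a unique solution because its right side is a $\theta$-contraction in $z$.

Let $\ell\ge L$ be the constant of Lemma II. Put $c_0=(1-\theta)\nu/2$ and $r=\min\{1,c_0/L,(48\ell)^{-1/p}\}\,\varepsilon^{1/p}$.

**Algorithm 1.** Start from $x=x^0$ and repeat the following round.

1. Compute $\bar x=\operatorname{Step}_L(x,\nabla f(x))$ and $v=-\nabla f(x)-2L(\bar x-x)$. If the step is short, return $\bar x$. Otherwise, if $3L\|\bar x-x\|>c_0$, start a new round from $\bar x$.
2. Put $S=\{i:|v_i|>\nu\text{ or }|\bar x_i|>a\}$ and $y^0=\bar x_S$.
3. By finite differences, construct a polynomial map $V$ with $\|V(y)-g(y)\|\le\varepsilon/24$ for $\|y-y^0\|\le r$.
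4. Iterate $y^{k+1}=\operatorname{Step}_\ell(y^k,V(y^k))$ until a step is short or $\|y^{k+1}-y^0\|>r$.
5. Iterate the contraction in Equation 9 to obtain $\hat z\in[-a,a]^Q$ with $\|\hat z-z(y^k)\|\le c\varepsilon^2/\Delta$. Put $x'=(y^{k+1},\hat z)$. Return $x'$ if the last step was short. Otherwise start a new round from $x'$.

## 4. Results

### 4.1. The smoothing threshold

Define the **optimal exponent** as the infimum of all $e$ for which some bound $N(\varepsilon,\Delta)\le C\Delta^b\varepsilon^{-e}$ holds for all $\Delta\ge1$ and $0<\varepsilon\le1$.

**Corollary 1.** *Let $p=2$ and let $M$ be sufficiently large. The optimal exponent for $P_\gamma$ is*

$$\frac32\quad\text{if }0\le\gamma<\frac{3\lambda}{2L},\qquad\qquad\frac74\quad\text{if }\gamma>\frac{3\lambda}{2L}.$$

*For weight decay $\lambda t^2$ with $2\lambda<L$, it is $7/4$. For every $p\ge2$ and $\gamma<3\lambda/(2L)$, the optimal exponent for $P_\gamma$ is $(p+1)/p$.*

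*Proof.* Equation 2 gives $\kappa=3\lambda/(2\gamma)$. When $\kappa>L$, apply Theorems 1 and 4. When $\kappa<L$, Theorem 3 gives the lower bound.

For the remaining upper bound, Li and Lin [6] show that restarted momentum needs $O(\Delta L_1^{1/2}L_2^{1/4}\varepsilon^{-7/4})$ gradients for small $\varepsilon$. Their hypotheses are an initial gap at most $\Delta$, an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian. These hold for $E$ with $L_1=L+\kappa$ and $L_2=M+3\lambda/\gamma^2$, or $L_2=M$ for weight decay. ∎

The separation already holds at $\Delta=1$, by Theorems 1 and 3. *Table 1* summarizes the case $p=2$.

**Table 1** Dimension-free exponents of $1/\varepsilon$

| Penalty | Upper bound from general theory | This paper |
|---|---|---|
| Exact L₁ | $2$ | $3/2$, optimal |
| Smoothing L₁, $0<\gamma<3\lambda/(2L)$ | $7/4$ | $3/2$, optimal |
| Smoothing L₁, $\gamma>3\lambda/(2L)$ | $7/4$ | matching lower bound |
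| Weight decay, $2\lambda<L$ | $7/4$ | matching lower bound |
| $L_{1/2}$, SCAD, MCP | $2$ | at most $3/2$ |

### 4.2. Feedforward networks of arbitrary width

**Corollary 2.** *Consider Equation 3 with $\|\xi^l\|\le1$ and $|O^l|\le1$. For all $\lambda>0$ and $\Delta\ge1$ there is $\gamma_0>0$ with the following property. Let $P=P_\gamma$ with $0\le\gamma<\gamma_0$, let $E(x^0)\le\Delta$, and let $\delta>0$. Then $O(\varepsilon^{-1-\delta})$ gradient evaluations give an $\varepsilon$-stationary point with $E(x)\le E(x^0)$. The constant depends only on $\lambda,\gamma,\Delta,\delta$.*

*Proof.* For $\gamma\le1$ one has $P_\gamma(t)\ge\frac58\lambda t^2/\max\{1,|t|\}$. Hence $\mathcal P(x)\le\Delta$ implies $\|x\|\le\rho:=\max\{1,8\Delta/(5\lambda)\}$.

Multiply $f$ by a smooth radial cutoff equal to 1 for $\|x\|\le\rho+1$ and to 0 for $\|x\|\ge\rho+2$. Coordinatewise tanh has dimension-free derivative bounds, and $\|\tanh(A\xi^l)\|\le\|A\|_F$. The modified loss therefore satisfies Assumption 1 for every $p$, with $L=L(\rho)$ and $M=M(\rho,p)$.

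Take $\gamma_0=\min\{1,3\lambda/(2L)\}$ and apply Theorem 1 with $p>1/\delta$. The output has $\mathcal P(x)\le\Delta$, so the two losses agree near it. ∎

## 5. Discussion

In [1], the quantity $\kappa=3\lambda/(2\gamma)$ appears only as a cost, because it forces a smaller learning rate. Once the penalty is handled by proximal steps, a large $\kappa$ becomes the source of acceleration. For $p=2$, ordinary restarted momentum is optimal up to logarithms when $\gamma>\gamma^*$, while a better exponent is available when $\gamma<\gamma^*$.

There is no conflict with the $\varepsilon^{-2}$ barrier of [10], since here the penalty is fixed and the loss is nonnegative. Theorem 2 shows when the gain begins. With $L,M,\Delta$ of order one and small $\lambda$, its bound is $O(\lambda^{-1}\varepsilon^{-3/2})$. This beats $\varepsilon^{-2}$ for $\varepsilon\ll\lambda^2$, and $\varepsilon^{-7/4}$ for $\varepsilon\ll\lambda^4$.

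The results have three limits.

- The improvement concerns passes over the data. The bound on data-free proximal steps remains $O(\varepsilon^{-2})$.
- The lower bounds concern deterministic algorithms and the whole class in Assumption 1, rather than one architecture.
- No accelerated rate is claimed for the particular scalar momentum rule of [1].

The main notation is listed in *Appendix I*.

## 6. Conclusion and future work

A penalty whose curvature at zero exceeds that of the loss reduces nonconvex training to a sequence of problems of bounded dimension. Gradients then achieve the exponents of higher-order methods at any width. For smoothing L₁ regularization, the optimal exponent changes from $3/2$ to $7/4$ at $\gamma=3\lambda/(2L)$.

The critical case $\kappa=L$, the optimal dependence on $\lambda$, and randomized versions of the lower bounds are not settled here.

## Appendix I

| Symbol | Description |
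|---|---|
| $L$, $M$ | Bounds on the second and higher derivatives of the loss |
| $\Delta$ | Bound on the initial error |
| $\kappa$ | Curvature of the penalty at zero |
| $\sigma$ | Saturation function of Section 3.5 |
| SCAD | Smoothly clipped absolute deviation |
| MCP | Minimax concave penalty |

## Appendix II

The following derivative bounds do not depend on the dimension and are used throughout.

- If a scalar function $u$ acts coordinatewise, the $j$th derivative of the resulting map has norm at most $\sup|u^{(j)}|$ for $j\ge1$.
- The same bound holds for $\sum_iu(x_i)$ when $j\ge2$.
- Each derivative of $\|x\|$ is bounded outside any fixed ball around zero.

### A. Upper bounds

**Lemma I.** *Let $x^+=\operatorname{Step}_\ell(x,V)$ and $\delta=\|x^+-x\|$. Suppose $\nabla\varphi$ is $\ell$-Lipschitz on $[x,x^+]$ and $\|V-\nabla\varphi(x)\|\le\varepsilon/24$. Then $v=-V-2\ell(x^+-x)$ belongs to $\partial\mathcal P(x^+)$, and*

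$$\|v+\nabla\varphi(x)\|\le2\ell\delta+\varepsilon/24.\tag{10}$$

*A long step decreases $\varphi+\mathcal P$ by at least*

$$\ell\delta^2/4\ge\varepsilon\delta/24\ge\varepsilon^2/(144\ell).$$

*A short step ends at a point with residual at most $13\varepsilon/24$. It increases $\varphi+\mathcal P$ by at most $\varepsilon^2/(1152\ell)$, and does not increase it if $V=\nabla\varphi(x)$.*

*Proof.* The inclusion is the optimality condition for Equation 5, and Equation 10 follows from the definition of $v$. The residual at $x^+$ is thus at most $3\ell\delta+\varepsilon/24$. Comparing $x^+$ with $x$ in Equation 5 and using Taylor's inequality gives

$$(\varphi+\mathcal P)(x^+)-(\varphi+\mathcal P)(x)\le\|V-\nabla\varphi(x)\|\,\delta-\ell\delta^2/2.$$

For a long step, use $\varepsilon/24<\ell\delta/4$. For a short step, maximize the right side over $\delta$. ∎

**Lemma II.** *There is a constant $\ell\ge L$, depending only on $P,L,M,p$, such that the following holds in every round that starts with $E(x)\le\Delta$ and reaches Step 2.*

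*(a) $|S|\le C\Delta$.*

*(b) The map $g$ is of class $C^p$, and $\|D^jg\|\le\ell$ for $1\le j\le p$.*

*(c) Put $\varphi(y)=f(y,z(y))+\mathcal P(z(y))$. For $\|y-y^0\|\le c_0/L$,*

$$\|z(y)-\bar x_Q\|\le\nu/L,\qquad-\nabla_Qf(y,z(y))\in\partial\mathcal P(z(y)),\qquad\nabla\varphi(y)=g(y).$$

*Moreover, $\varphi(y^0)+\mathcal P(y^0)\le E(\bar x)$.*

*(d) Steps 3 and 5 need at most $C\Delta^{p-1}\log(2\Delta/\varepsilon)$ gradients. The logarithm can be omitted in the kinked case.*

*Proof.* (a) Equation 7 and the test in Step 1 give $\|v\|\le\sqrt{2L\Delta}+c_0$. Also $\mathcal P(\bar x)\le\Delta$. Hence $|S|\le\|v\|^2/\nu^2+\Delta/P(a)\le C\Delta$.

(b) The map $T(y,z)=U(-\nabla_Qf(y,z))$ has derivatives of orders $1,\dots,p$ bounded by $C$, and $\|\partial_zT\|\le\theta$. By the implicit function theorem, $z$ is of class $C^p$.

Differentiating $z=T(y,z)$ a total of $j$ times expresses $(I-\partial_zT)D^jz$ through derivatives of $T$ and lower derivatives of $z$. Since $\|(I-\partial_zT)^{-1}\|\le1/(1-\theta)$, induction gives $\|D^jz\|\le C$. The chain rule then bounds $D^jg$.

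(c) Equation 8 gives $\bar x_Q=U(v_Q)$, and Step 1 gives $\|v+\nabla f(\bar x)\|\le c_0$. Put $D=\|\nabla_Qf(y,z(y))+v_Q\|$. Then $\|z(y)-\bar x_Q\|\le\theta D/L$, so

$$D\le c_0+L\|y-y^0\|+\theta D.$$

Thus $D\le\nu$. Every coordinate of $\nabla_Qf(y,z(y))$ therefore has size at most $2\nu$, and Equation 8 gives the inclusion.

In the kinked case $z(y)=\bar x_Q=0$, and the remaining claims are immediate. In the smooth case the inclusion says that $\nabla_zE(y,z(y))=0$, so $\nabla\varphi=g$. The function $E(y^0,\cdot)$ is convex on $[-a,a]^Q$, because $P''>L$ there. Its critical point $z(y^0)$ is therefore no worse than $\bar x_Q$.

(d) On the ball of radius $r$, the Taylor polynomial of $g$ of degree $p-1$ has error at most $\ell r^p\le\varepsilon/48$. It has at most $(|S|+1)^{p-1}\le C\Delta^{p-1}$ vector coefficients.

Approximate these by forward differences of step $\tau\le r/p$. This uses the points $y^0+\tau\beta$, where $\beta$ runs over multi-indices with $|\beta|\le p-1$. Evaluate $g$ at each point to accuracy $\tau^p$.

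An exact difference quotient is an average of the corresponding derivative over points within distance $p\tau$ of $y^0$. Each coefficient therefore has error at most $(p\ell+2^p)\tau$. Since $r\le1$, the choice $\tau=c\varepsilon/\Delta^{p-1}$ makes the additional error at most $\varepsilon/48$.

Every required value of $z$ is found by iterating the contraction from $\bar x_Q$. By (c), this takes $C\log(2\Delta/\varepsilon)$ gradients. In the kinked case no iteration is needed. ∎

**Proof of Theorem 1.** Consider a round starting with $E(x)\le\Delta$. If it returns in Step 1, Lemma I shows that $\bar x$ is $\varepsilon$-stationary and $E(\bar x)\le E(x)$. If it restarts in Step 1, then $E$ decreases by at least $c_0^2/(36L)$. Otherwise Step 1 was long, and

$$E(\bar x)\le E(x)-\varepsilon^2/(144L).\tag{11}$$

Let $y^k\to y^{k+1}$ be the last step in Step 4. All earlier steps are long and stay in the ball of radius $r$, so Lemma I applies to them with $\varphi$.

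For the last step, use the function $y\mapsto f(y,z(y^k))+\mathcal P(z(y^k))$. Its gradient is globally $L$-Lipschitz, and it has the same value and gradient as $\varphi$ at $y^k$. Put $\tilde x=(y^{k+1},z(y^k))$ and $\delta=\|y^{k+1}-y^k\|$.

If the last step is long, the total length exceeds $r$. Lemmas I and II(c) give $E(\tilde x)\le E(\bar x)-\varepsilon r/24$.

If it is short, they give $E(\tilde x)\le E(\bar x)+\varepsilon^2/(1152L)$. Use the subgradient from Lemma I on $S$, and $-\nabla_Qf(y^k,z(y^k))$ on $Q$. By Equation 10, the residual at $\tilde x$ is at most

$$L\delta+2\ell\delta+\varepsilon/24\le13\varepsilon/24.$$

In the kinked case $x'=\tilde x$. In the smooth case, $P'$ is Lipschitz on $[-a,a]$, and $\|\nabla_zE(\tilde x)\|\le L\delta\le C\sqrt\Delta$. For the last inequality, note that a long step has $\ell\delta^2/4\le\Delta$. With a sufficiently small constant in Step 5, replacing $\tilde x$ by $x'$ thus changes the residual by at most $\varepsilon/3$ and the error by at most $\varepsilon^2/(288L)$.

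Equation 11 absorbs both possible increases. A returned point is therefore $\varepsilon$-stationary, with $E(x')\le E(x)$. Every other round decreases $E$ by at least $c\varepsilon^{(p+1)/p}$.

It follows that $E\le\Delta$ at the start of every round, and that there are at most $C\Delta\varepsilon^{-(p+1)/p}$ rounds. Lemma II(d) gives the number of gradients. Each long step in Step 4 contributes a decrease of at least $\varepsilon^2/(144\ell)$, which bounds the number of proximal steps. ∎

**Proof of Theorem 2.** Put $r=\sqrt{\varepsilon/(48Ms)}$. Iterate $x^{k+1}=\operatorname{Step}_L(x^k,V^k)$ with $V^0=\nabla f(x^0)$, and return the endpoint of the first short step.

The point $x^1$ is the first *anchor*. An iterate becomes the new anchor when the path length since the current anchor exceeds $sr$. Set $V^k=\nabla f(x^k)$ at anchors, and whenever the path length since the last such evaluation exceeds $r$.

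Otherwise use Equation 6. For the current anchor $\bar x$, the $i$th column of $B$ is

$$\frac{\nabla f(\bar x+\tau e_i)-\nabla f(\bar x)}\tau,\qquad\tau=\frac{sr}{\sqrt d}.$$

A column is computed only when it is first needed.

Since $\|B-\nabla^2f(\bar x)\|\le Msr$, integration along the path gives

$$\|V^k-\nabla f(x^k)\|\le2Msr^2=\varepsilon/24.$$

By Lemma I, the output is $\varepsilon$-stationary. It also satisfies $E(x)\le E(x^0)$, since the first step is exact and any long step outweighs the final increase.

The long steps have total length at most $24\Delta/\varepsilon$, and each has length at most $2\sqrt{\Delta/L}$. There are therefore at most $1+24\Delta/(\varepsilon sr)$ anchors and $24\Delta/(\varepsilon r)$ other refreshes of $V$.

It remains to count columns. Let $x^j$ be an anchor, and let $x^j,\dots,x^k$ be the iterates that use it. Column $i$ is needed only if $x_i^n\ne0$ for some $j\le n\le k$. The optimality condition for that step gives

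$$\lambda\le|\nabla_if(x^{n-1})|+\varepsilon/24+2L|x_i^n-x_i^{n-1}|.$$

Hence $b_i\ge\lambda/2$, where, with coordinatewise absolute values,

$$b=|\nabla f(x^{j-1})|+\sum_{n=j}^k\Big(|\nabla f(x^n)-\nabla f(x^{n-1})|+2L|x^n-x^{n-1}|\Big).$$

The condition on $\varepsilon$ gives $Lsr\le\lambda\sqrt s$. By Equation 7,

$$\|b\|\le\sqrt{2L\Delta}+3L\big(2\sqrt{\Delta/L}+sr\big)\le11\lambda\sqrt s.$$

Each anchor thus needs at most $484s$ columns. The total number of gradients is $O(s+\Delta/(\varepsilon r))$, as claimed. ∎

### B. A hard problem inside a fixed ball

In this part, constants depend only on $p$, and $h$ is a sufficiently large integer. The construction uses a binary tree of height $h$. Each node carries a *lock*, which is a hidden direction revealed only after the left subtree has been solved. Moving along it switches the left subtree off and the right subtree on. Since only one node per level is active, nodes on the same level can share their variables.

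Put

$$R=150,\quad Y=3R+2,\quad J=\lceil\log_2h\rceil,\quad\vartheta=3^{-J},\quad\eta=\vartheta^{p+2},\quad q=\frac{1-3Y\eta}2.$$

Then $1/(3h^2)\le\vartheta\le1/h$. Fix a smooth nonincreasing function $\alpha$ equal to 1 on $(-\infty,2]$ and to 0 on $[3,\infty)$. Put $\beta(y)=1-\alpha(y-2)$ and $\chi(g)=1-\alpha(4g/\vartheta)$. On $[-Y,Y]\times[0,1]$ define

$$\Gamma(y,g)=q\big[\alpha(y)g+\beta(y)g+1-\beta(y)\big]+\eta\big[2Y-y+\chi(g)(\sigma(y)-\sigma(2))\big].\tag{12}$$

**Lemma III.** *The function $\Gamma$ has the following properties.*

*(a) $g/3\le\Gamma\le1$, and $\Gamma\ge1/3$ when $y\le4$.*

*(b) It is independent of $g$ for $3\le y\le4$. It is independent of $y$ for $|y|\le1$ and $g\ge3\vartheta/4$.*

*(c) Its partial derivatives up to order $p+1$ are bounded by $C$, and $|\partial_g\Gamma|\le(1+1/h)/2$.*

*(d) If $\Gamma>\vartheta/2$, then at least one of the following holds:*

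- *(i) $y\le5$ and $\partial_y\Gamma\le-\eta$;*
- *(ii) $g>\vartheta/2$ and $\partial_g\Gamma\ge(1-1/h)/2$.*

*Proof.* The first bracket in Equation 12 lies in $[g,2]$ and is at least 1 for $y\le4$. The second lies in $[0,3Y]$. Since $q\ge1/3$, this proves (a). Part (b) follows from the definitions.

For (c), use $\eta|\chi^{(j)}|\le C\vartheta^{p+2-j}$ and $\alpha+\beta\le1$. In particular, $\partial_g\Gamma=q(\alpha+\beta)+O(\vartheta^{p+1})$.

For (d), compute

$$\partial_y\Gamma=q[\alpha'g-\beta'(1-g)]-\eta[1-\chi(g)\sigma'(y)].$$

The first term is nonpositive. If $y\le5$ and $\chi(g)\sigma'(y)=0$, then (i) holds. If this product is nonzero, then $|y|<2$ and $g>\vartheta/2$, so (ii) holds. Finally, if $y>5$, then $\beta=1$ and $\Gamma\le g/2+3Y\eta\le g/2+\vartheta/4$. Again (ii) holds. ∎

**Locks.** Write $x=(x_{[0]},\dots,x_{[h]})$ with blocks in $\mathbb R^m$, and put $r_k=2^{-(h-k)/(p+1)}$. Each node $v$ has unit vectors $u_v,w_v\in\mathbb R^m$ and a function

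$$\phi_v(\xi)=\alpha(\|\xi\|/R)\big[\sigma(\langle u_v,\xi\rangle)+\langle w_v,\xi\rangle-\sigma(\langle w_v,\xi\rangle)\big].$$

Then $|\phi_v|\le Y$, and the derivatives of $\phi_v$ up to order $p+1$ are bounded by $C$. A lock is *simple* if $u_v=w_v$. Two variants are used.

- In the **simple variant**, all locks are simple. Put $K=1$ and $\mathcal A=0$.
- In the **slow variant**, internal locks are simple and $K=\lfloor r_0^{-(p-1)/2}\rfloor$. Each leaf $v$ has a chain of vectors $e_1^v,\dots,e_{3K}^v$. All chain vectors together are orthonormal, and

$$u_v=\frac1{\sqrt K}\sum_{i\le K}e_i^v,\qquad w_v=\frac1{\sqrt K}\sum_{i>2K}e_i^v,\qquad\mathcal A(\xi)=K^2\sum_{v\text{ leaf}}\sum_{i<3K}\langle e_{i+1}^v-e_i^v,\xi\rangle^2.$$

**The function.** For a node $v$ of height $k$, put $y_v(x)=\phi_v(x_{[k]}/r_k)$. At a leaf, put $g_v=\Gamma(y_v,0)$. At an internal node with children $v0$ and $v1$, put

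$$g_v=\begin{cases}\Gamma(y_v,g_{v0}),&y_v\le7/2,\\ \Gamma(y_v,g_{v1}),&y_v>7/2.\end{cases}$$

By Lemma III(a, b), these functions are smooth with values in $[0,1]$. The children selected in this way, starting from the root, form the *path* of $x$. For a large constant $\Lambda$, fixed in Lemma V, define

$$G(x)=g_{\rm root}(x)+\Lambda\sum_{k=0}^hr_k^{p+1}W(x_{[k]}/r_k)+\Lambda r_0^{p+1}\mathcal A(x_{[0]}/r_0).\tag{13}$$

Here $W$ is a fixed smooth convex radial function. It vanishes for $\|\xi\|\le R$ and has radial derivative 1 for $\|\xi\|\ge2R$.

**Lemma IV.** *One has $G\ge0$, $G(0)\le1$, and $\|D^jG\|\le Ch$ for $2\le j\le p+1$.*

*Proof.* The first two claims are immediate. Let $b_{j,k}$ be the supremum of $r_k^j\|D^jg_v\|$ over all points and all nodes of height $k$. Then $b_{j,0}\le C$. The chain rule and Lemma III(c) give

$$b_{j,k}\le\tfrac12(1+1/h)\,2^{j/(p+1)}b_{j,k-1}+C_j,$$

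where $C_j$ depends only on bounds for the $b_{i,k-1}$ with $i<j$.

For $j\le p$ and large $h$, the coefficient is at most $2^{-1/(2p+2)}<1$. Induction on $j$ gives $b_{j,k}\le C$. For $j=p+1$, the coefficient is $1+1/h$, so $b_{p+1,h}\le Ch$.

Each $W$ term in Equation 13 has $j$th derivative at most $Cr_k^{p+1-j}\le C$. The last term is quadratic, with Hessian norm at most $8\Lambda r_0^{p-1}K^2\le8\Lambda$. ∎

Put $R_*=2R\big(\sum_{i\ge0}2^{-2i/(p+1)}\big)^{1/2}$. Call a vector $\psi$ **outward at $x$** if $\psi_ix_i\ge0$ for every coordinate, and $\psi=0$ in case $\|x\|\le R_*$.

**Lemma V.** *For a sufficiently large constant $\Lambda$, the following holds. If $g_{\rm root}(x)>\vartheta/2$ and $\psi$ is outward at $x$, then*

$$\|\nabla G(x)+\psi\|\ge\eta r_0^p/48.$$

*Proof.* Let $v_h,\dots,v_0$ be the path of $x$, and let $\Gamma_k$ denote evaluation of $\Gamma$ at $v_k$. With $\xi=x_{[k]}/r_k$, the gradient of $G$ in block $k$ is $r_k^p\mathcal R_k$, where

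$$\mathcal R_k=-t_k\nabla\phi_{v_k}(\xi)+\Lambda\nabla W(\xi)+\Lambda\nabla\mathcal A(\xi),\qquad t_k=-2^{h-k}\,\partial_y\Gamma_k\prod_{i>k}\partial_g\Gamma_i.$$

For $k>0$, read $\mathcal A=0$ here and below. Lemma III(c) gives $|t_k|\le t_*$ for a constant $t_*$ independent of $\Lambda$. Take $\Lambda\ge1+t_*\sup\|\nabla\phi_v\|$.

If some block has $\|\xi\|\ge2R$, then $\langle\mathcal R_k,\xi\rangle\ge\|\xi\|$. Adding $\psi$ can only increase the radial component in that block, so $\|\nabla G+\psi\|\ge r_0^p$.

Otherwise $\|x\|\le R_*$ and $\psi=0$. Descend the path, applying Lemma III(d), until alternative (i) first holds. This must happen, because (ii) is impossible at a leaf. At that node,

$$t:=t_k\ge\eta(1-1/h)^h\ge\eta/4,\qquad\phi(\xi)\le5.$$

Since $\|\xi\|<2R$,

$$\mathcal R_k=-t(c_1u+c_2w)+\mu\xi+\Lambda\nabla\mathcal A(\xi),$$

where $c_1=\sigma'(\langle u,\xi\rangle)$ and $c_2=1-\sigma'(\langle w,\xi\rangle)$. Here $\mu\ge0$, and $\mu>0$ only if $\|\xi\|>R$. Also $\|c_1u+c_2w\|\le\sqrt2$.

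Suppose that $\|\mathcal R_k\|\le t/12$. Pairing with $\xi$ gives $\mu\|\xi\|^2+2\Lambda\mathcal A(\xi)\le2t\|\xi\|$. Hence

$$\mu\|\xi\|\le2t,\qquad\mathcal A(\xi)\le2Rt_*/\Lambda.\tag{14}$$

Put $n=u$ for a simple lock, and $n=(3\sqrt K)^{-1}\sum_ie_i$ for a slow one. Then

$$\|n\|\le1,\qquad\langle n,\nabla\mathcal A\rangle=0,\qquad\langle n,u\rangle=\langle n,w\rangle\ge1/3.$$

For a simple lock, the numbers $\langle u,\xi\rangle$, $\langle w,\xi\rangle$ and $\langle n,\xi\rangle$ coincide. For a slow lock, each is $\sqrt K$ times an average of the $\langle e_i,\xi\rangle$. By Cauchy–Schwarz along the chain, they differ by at most $\sqrt{3\mathcal A(\xi)}$. For large $\Lambda$, Equation 14 therefore gives

$$c_1+c_2\ge1/2,\qquad|\phi(\xi)-\langle n,\xi\rangle|\le1.$$

Pairing $\mathcal R_k$ with $n$ now gives $\mu\langle n,\xi\rangle\ge t/6-t/12=t/12$. Thus $\mu>0$ and $\|\xi\|>R$. By Equation 14, $\langle n,\xi\rangle\ge\|\xi\|/24>6$. This contradicts $\phi(\xi)\le5$. Hence $\|\mathcal R_k\|>t/12\ge\eta/48$. ∎

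**Lemma VI.** *Take $m=\lceil Ch\rceil$ in the simple variant and $m=\lceil Ch\rceil+4K2^h$ in the slow variant. Suppose a deterministic algorithm makes fewer than $K2^h/(8h)$ queries to $G$ and $\nabla G$, counting its output as a query. Then the locks can be chosen so that $g_{\rm root}\ge\vartheta$ at every query. In the simple variant, queries may return all derivatives.*

*Proof.* A node is *visited* by a query if it lies on that query's path. It is *solved* if, in addition, $g_v<\vartheta$ there. An adversary chooses the vectors while answering the queries.

*Simple locks.* The vector of a simple leaf is chosen at its first visit. The vector of an internal node is chosen when its left child is first solved. Until then, the adversary computes with $y_v=0$.

Each vector is chosen so that $|y_v|<1$ at all queries so far, including the current one. To see that this is possible, note that only blocks with $\|\xi\|<3R$ matter. For a vector $u$ with independent entries $\pm m^{-1/2}$, Hoeffding's inequality gives

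$$\Pr\big(|\langle u,\xi\rangle|\ge1\big)\le2e^{-m/(18R^2)}.$$

There are at most $4^h$ queries, so a union bound applies.

Within a query, the path is determined from the top, turning left at nodes whose vectors are unchosen. Values are then computed from the bottom, and vectors are chosen as required. A new choice has $|y_v|<1$, so it does not change the path.

*Slow locks.* At the first visit to a leaf, choose $e_1,\dots,e_K$. At each of the next $K-1$ queries, choose one further vector in order. At the following query, choose all the rest. Every vector is chosen orthogonal to earlier chain vectors and to block $x_{[0]}$ of all queries so far, including the current one. The dimension is large enough for this.

After the last query, choose all remaining vectors subject to the same conditions.

*Consistency.* If an internal node on the path remains unchosen after a query, then $|y_v|<1$ and $g_{v0}\ge\vartheta$ there. By Lemma III(b), its vector has no effect near the query. Locks off the path have no effect on $g_{\rm root}$ near the query either.

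For an incomplete chain, all unchosen vectors and the last chosen one are orthogonal to the query. The terms of $\mathcal A$ involving unchosen vectors thus have zero value and gradient. Moreover $\langle w_v,\xi\rangle=0$, so $\phi_v$ is locally independent of $w_v$ and $|y_v|\le2$. All answers therefore agree with the final function. In the simple variant they agree on a neighborhood of each query.

*Counting.* Put $\varrho=2(1-2^{-J})$. The claim is that if a node $v$ of height $k$ is solved, then the time interval from its first visit to that query contains at least $K\varrho^{k-J}$ queries.

By Lemma III(a), $\Gamma(y,g)<3^{-j}$ with $j\ge1$ implies $y>4$ and $g<3^{1-j}$. When $v$ is solved, the first $J$ nodes on the path from $v$ therefore have $y>4$. If the path has fewer nodes, this holds for all of them.

If $k<J$, the leaf on the path has $y>4$. At least $K$ queries have then passed since that leaf was first visited, which proves the claim.

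If $k\ge J$, consider the $J$ internal nodes $v,v1,v11,\dots$. Each has $y>4$, so its vector was chosen earlier, when its left child was first solved. Its right child was not visited until after that choice. The time intervals spent solving the $J$ left children are thus disjoint. Their heights are $k-1,\dots,k-J$. By induction, their total length is at least

$$K\varrho^{k-J}\sum_{i=1}^J\varrho^{-i}\ge K\varrho^{k-J},$$

because $\varrho^{-i}\ge2^{-i}/(1-2^{-J})$. This proves the claim.

Finally, $\varrho^{h-J}\ge2^{h-J}(1-1/h)^h\ge2^h/(8h)$. The root is visited by every query, and by the claim it is never solved. ∎

### C. Lower bounds for penalized training

Given $0<\kappa_1<\kappa_2<L$ and $a>0$, put $a_0=(1-\kappa_1/\kappa_2)a/2$. Choose a smooth function $\omega$ with

$$\omega=0\text{ on }[0,a_0],\qquad0\le\omega''\le\kappa_2,\qquad\omega''=\kappa_2\text{ on }[2a_0,\infty).$$

Then $\omega'(t)\ge\kappa_2(t-2a_0)\ge\kappa_1t$ for $t\ge a$. The function $\Omega(x)=\omega(\|x\|)$ has dimension-free bounds on its derivatives of orders $3,\dots,p+1$, and

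$$0\preceq\nabla^2\Omega\preceq\kappa_2I,\qquad\Omega(x)\ge\tfrac{\kappa_1}2(\|x\|^2-a^2).\tag{15}$$

Put $G_*(x)=(c/h)\,G(R_*x/a_0)$. By Lemma IV, a small constant $c$ ensures $G_*(0)\le1/2$ and $\|D^jG_*\|\le L-\kappa_2$ for $2\le j\le p+1$.

By Lemmas V and VI, every deterministic algorithm using fewer than $K2^h/(8h)-1$ queries returns, for some choice of locks, a point $x$ with

$$\|\nabla G_*(x)+\psi\|\ge\varepsilon_h:=h^{-C}2^{-hp/(p+1)}.\tag{16}$$

This holds for every $\psi$ such that $\psi_ix_i\ge0$ for all $i$, and $\psi=0$ in case $\|x\|\le a_0$.

For small $\varepsilon$, choose the largest $h$ with $\varepsilon_h>\varepsilon$. Then

$$h\le C\log(1/\varepsilon),\qquad2^h\ge\varepsilon^{-(p+1)/p}\log^{-C}(1/\varepsilon).\tag{17}$$

**Proof of Theorem 3.** Choose $\kappa<\kappa_1<\kappa_2<L$. Choose $a$ so that $La^2\le1$ and $P$ is smooth with $0\le P''\le\kappa_1$ on a neighborhood of $[-2a,2a]$. Define $\tilde P$ by

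$$\tilde P(0)=0,\qquad\tilde P'(t)=P'(a\sigma(t/a)).$$

Then $\tilde P=P$ on $[-a,a]$ and $0\le\tilde P''\le\kappa_1$. All higher derivatives of $\tilde P$ are bounded.

Use the slow variant, start from $x^0=0$, and put

$$f(x)=G_*(x)+\Omega(x)-\sum_i\tilde P(x_i)+\kappa_1a^2/2.$$

Equation 15 gives $f\ge0$ and $\|D^2f\|\le L$, and $E(0)\le1$. The derivatives of orders $3,\dots,p+1$ are bounded by some $M_0(P,L,p)$. Thus Assumption 1 holds. A query to $f$ can be simulated by one query to $G$.

One has $\nabla E=\nabla G_*+\psi$, where

$$\psi_i=\frac{\omega'(\|x\|)}{\|x\|}\,x_i+P'(x_i)-\tilde P'(x_i).$$

This vector vanishes for $\|x\|\le a_0$. If $|x_i|\le a$, the last two terms cancel, so $\psi_ix_i\ge0$. If $|x_i|>a$, then $\omega'(\|x\|)/\|x\|\ge\kappa_1$, while $|\tilde P'(x_i)|\le\kappa_1|x_i|$ and $x_iP'(x_i)\ge0$. Again $\psi_ix_i\ge0$.

Equation 16 therefore gives $N(\varepsilon,1)\ge K2^h/(8h)-1$. Since $K2^h\ge\frac12\,2^{h(3p+1)/(2p+2)}$, Equation 17 completes the proof. ∎

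**Proof of Theorem 4.** Use the simple variant, whose dimension is $d\le Ch^2$. Take $\kappa_1=L/3$, $\kappa_2=2L/3$ and $a=1$, so that $a_0=1/4$. Start from $x^0=(\gamma+1)(1,\dots,1)$. With $z=x-x^0$, put

$$f(x)=G_*(z)+\Omega(z)-\lambda\sum_iz_i+\frac{\kappa_1}2+\frac{d\lambda^2}{2\kappa_1}.$$

Equation 15 and completion of squares give $f\ge0$. The derivative bounds hold as before, and $E(x^0)\le Cd\le C\log^2(1/\varepsilon)$.

Every element of $\nabla f(x)+\partial\mathcal P(x)$ has the form $\nabla G_*(z)+\psi$, where

$$\psi_i=\nabla_i\Omega(z)+v_i-\lambda,\qquad v_i\in\partial P_\gamma(x_i).$$

The difference $v_i-\lambda$ is zero for $z_i>-1$ and nonpositive otherwise. Hence $\psi_iz_i\ge0$, and $\psi=0$ for $\|z\|\le a_0$.

By Equation 16, at least $2^h/(8h)-1$ queries are necessary, even if they return all derivatives. Equation 17 completes the proof. ∎
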